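\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{Conjugate Classes for Linear Bayesian Inverse Problems:\\
Maximality of Convex Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study classes of priors, on Banach spaces with a Schauder basis, that are
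closed under affine images, products, weak limits, and Bayes' rule for
finitely many linear measurements with Gaussian noise. We prove a trichotomy.
Such a class consists of all probability measures, or of all convex
(log-concave) measures, or of convex measures that obey a uniform doubling
condition. Thus the convex measures form the largest proper class of this
kind, and the only proper one that contains the Laplace distribution. The
main analytic step shows that the doubling condition survives marginalization
with a constant independent of the dimension. We then fix a random series
prior with nondegenerate i.i.d.\ coefficients and let the linear measurements
and the data vary freely. The posteriors are weakly dense among all measures
on the support of the prior exactly when the coefficient law is not convex.
They are Hellinger stable, uniformly in the measurements and the data, exactly
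when it is convex.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the recovery of an element $u$ of a Banach space $X$ from data
\begin{equation}\label{model}
y=Gu+\eta,\qquad \eta\sim\N(0,I),
\end{equation}
where $G:X\to\R^m$ is bounded and linear. Any nondegenerate Gaussian noise can
be brought to this form by whitening. In the Bayesian approach \cite{Stuart}
one chooses a prior probability measure $\mu$ on $X$, and the solution is the
posterior $\mu^{G,y}$ given by
\begin{equation}\label{bayes}
\frac{\mathrm d\mu^{G,y}}{\mathrm d\mu}(u)
=\frac{e^{-|Gu-y|^2/2}}{Z_{\mu,G}(y)},\qquad
Z_{\mu,G}(y)=\int_X e^{-|Gu-y|^2/2}\dd\mu(u).
\end{equation}

Gaussian priors owe much of their usefulness to the fact that the basic steps
of modelling and inference never lead outside their class. One can combine
independent unknowns, pass to linear quantities of interest, take the limit of
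a discretization and assimilate data from \eqref{model}, and the result is
still Gaussian. We call a class with these four closure properties
\emph{conjugate}.

Hosseini and Nigam \cite{HN} proposed Borell's \emph{convex measures}
\cite{Borell} as a common framework for Gaussian, Besov and other priors
connected with convex regularization. They proved well-posedness for these
priors, and they used the closure properties of the class to construct
examples and to show that convex likelihood potentials give convex posteriors.
This raises the question of whether convexity is the right place to draw the
line. Could a smaller class accommodate the $\ell^1$ priors that motivated the
theory? Could a larger one admit some mildly non-convex priors and still
constrain the posterior? Well-posedness of a single problem does not decide the
matter. It was extended to infinitely divisible and stable priors
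\cite{Hosseini,Sullivan}, and for \eqref{model} it is now known to hold for
every prior \cite{Latz,Sprungk}.

The main result of this article answers both questions in the negative. On
spaces with a Schauder basis, every conjugate class is of exactly one of three
kinds (Theorem~\ref{thm:main}):
\begin{enumerate}[(I)]
\item the class of all probability measures;
\item the class of all convex measures;
\item a class of convex measures that is \emph{uniformly tame}.
\end{enumerate}
Tameness is a doubling condition on the small second differences of
$-\log Z_{\mu,G}$. For a law on $\R$ it can be read from the density. One
non-convex prior therefore generates every measure, however slight its failure
of convexity. One convex prior that is not tame generates every convex measure.

The theorem has consequences for a fixed prior of the type built in \cite{HN},
namely a random series with nondegenerate i.i.d.\ coefficients. If the
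coefficient law is not convex, then the posterior of any problem, linear or
not, whose likelihood potential is continuous and bounded below is a weak limit
of posteriors \eqref{bayes} with the same prior (Theorem~\ref{thm:series}). We
also obtain a converse to the well-posedness theory of \cite{HN}: for these
priors, stability uniform in $G$ and $y$ is equivalent to convexity
(Corollary~\ref{cor:stability}). In all of these results $m$, $G$ and $y$ are
unrestricted.

Conjugacy is classically a property of a parametric family \cite{DY}. Larger
explicit families, such as the unified skew-normal laws, are also known to be
closed under linear maps and conditioning \cite{AFDZ}. We do not know of an
earlier result that restricts which classes can be closed. The nearest
analogues are discrete: the functional clones of \cite{BDGJM}, which are closed
under products, summation of variables and limits, and the universal spin
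models of \cite{DC}. Convexity properties of a prior smoothed by Gaussian noise
have been used as sufficient conditions for functional inequalities and
efficient sampling \cite{BB,BH,MW}. Here we determine what their failure
implies. Our theorem on marginals (Theorem~\ref{thm:marginal}) is in the
tradition of Pr\'ekopa \cite{Prekopa} and Brascamp and Lieb \cite{BL}, who
showed that marginalization preserves convexity and constant bounds on the
Hessian. The condition that we propagate allows the Hessian to vanish or to
blow up.

Three familiar priors illustrate the three cases.

\begin{example}[$\ell^1$-regularization]\label{ex:laplace}
Let $u\in\R^n$ have i.i.d.\ Laplace entries, so that \eqref{bayes} is the
Bayesian lasso posterior. The Laplace law generates class (II). Every
log-concave measure on $\R^d$ is a weak limit of affine images of lasso
posteriors, with $n$ allowed to grow.
\end{example}

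\begin{example}[Besov priors]\label{ex:besov}
Let the wavelet coefficients of $u$ be scaled i.i.d.\ variables with law
$\nu_p\propto e^{-|t|^p}\dd t$, as in \cite{DHS,ADH}. For $1<p<\infty$ this law
generates a class of kind (III). For $1<p\le2$ we prove more: under any
posterior \eqref{bayes}, every continuous linear functional has tails at most
$Ce^{-ct^p}$ in units of its \emph{posterior} standard deviation, where $c$ and
$C$ depend only on $p$.
\end{example}

\begin{example}[A hierarchical prior]\label{ex:hier}
Let the coefficients be scaled i.i.d.\ copies of $\zeta\xi$, where
$\zeta\sim\mathrm{Gamma}(2,1)$ and $\xi\sim\N(0,1)$ are independent
\cite[Example~3]{HN}. Both factors are convex and tame, but the law of their
product generates class (I).
\end{example}

After fixing definitions, we treat non-convex priors in
Section~\ref{sec:nonconvex}. Section~\ref{sec:convex} concerns convex measures
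and completes the classification. Section~\ref{sec:examples} applies it to
series priors and to well-posedness, and returns to the examples.

\subsection{Key definitions}

A \emph{space} is a real Banach space with a Schauder basis, possibly of finite
dimension. A \emph{measure} is a Borel probability measure on a space. Affine
and linear maps are continuous. We write $|\cdot|$ for the Euclidean norm and
for Lebesgue measure, and $\phi_\tau$ for the density of $\N(0,\tau^2I)$. The
Hellinger distance is normalized by
$d_H(\mu,\mu')^2=1-\int\sqrt{\mathrm d\mu\,\mathrm d\mu'}$.

For a function $g\ge0$ with $0<\int g\dd\mu<\infty$, let $g\cdot\mu$ be the
measure whose $\mu$-density is proportional to $g$. If $g$ is bounded,
continuous and positive, then $\mu\mapsto g\cdot\mu$ is weakly continuous. We
call $\mu^{G,y}$ an \emph{update} of $\mu$. Equivalently, an update is a
measure $e^{-Q}\cdot\mu$, where $Q$ is a polynomial of degree at most two in
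finitely many linear functionals and is bounded below.

\begin{definition}[Conjugate class]
A nonempty collection $\C$ of measures is \emph{conjugate} if it is closed
under images by affine maps between spaces, finite products, weak limits and
updates. The smallest conjugate class that contains a nonempty family $\F$ is
denoted by $\gen\F$.
\end{definition}

The \emph{evidence potentials} of $\mu$ are the functions
$U_{\mu,G}=-\log Z_{\mu,G}$. They are smooth, and restricting the integral in
\eqref{bayes} to a ball of positive measure shows that
\begin{equation}\label{growth}
0\le U_{\mu,G}(y)\le C_{\mu,G}+|y|^2 .
\end{equation}
If $\mu$ lives on $\R^d$, then $-\log(\mu*\phi_\tau)$ is an evidence potential
up to a dilation of the argument and an additive constant.

For $V:\R^d\to(-\infty,\infty]$ and a point $x$ with $V(x)<\infty$, put
\[
\Delta_hV(x)=V(x+h)+V(x-h)-2V(x).
\]

\begin{definition}[Tameness]\label{def:tame}
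Let $q\ge8$. A function $V$ is \emph{$q$-tame} if it is convex and, for all $h$
and all $x$ with $V(x)<\infty$,
\begin{equation}\label{tame}
\Delta_hV(x)<1/q\quad\Longrightarrow\quad \Delta_{2h}V(x)\le q\,\Delta_hV(x).
\end{equation}
A measure is \emph{$q$-tame} if all its evidence potentials are. \emph{Tame}
means $q$-tame for some $q$. A family of measures is \emph{uniformly tame} if
one $q$ works for all its members.
\end{definition}

A tame function that is nearly affine on a segment stays nearly affine on the
doubled segment. The condition is a small-amplitude relative of doubling for
Monge--Amp\`ere measures \cite{FM}, and it resembles self-concordance \cite{NN}
but involves no derivatives. It becomes weaker as $q$ grows. Convex quadratics
are $8$-tame. Since second differences of convex functions are nonnegative,
sums of $q$-tame functions are $q$-tame. So are their compositions with affine
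maps, and pointwise limits when all the functions involved are finite.

\section{Non-convex priors}\label{sec:nonconvex}

We use the following results of Borell \cite{Borell} and Pr\'ekopa
\cite{Prekopa}; see also \cite[Section~3]{HN}. A measure on $\R^d$ is convex if
and only if it has a log-concave density on some affine subspace, point masses
included. A measure on a general space is convex if and only if all its
finite-dimensional linear images are. Marginals of log-concave functions are
log-concave, and the convex measures form a conjugate class.

Given a conjugate class $\C$, call a continuous function $W:\R^d\to\R$
\emph{admissible} if it is bounded below and $e^{-W\circ A}\cdot\pi\in\C$
whenever $\pi\in\C$ is a measure on some $\R^k$ and $A:\R^k\to\R^d$ is affine.
Admissible functions are closed under sums and affine substitutions. They
include the polynomials of degree at most two that are bounded below.

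\begin{lemma}\label{lem:basic}
Let $\C$ be a conjugate class.
\begin{enumerate}[(i)]
\item A measure belongs to $\C$ if all its finite-dimensional linear images do.
\item If $\C$ contains a measure that is not a point mass, then it contains all
Gaussian measures.
\item The evidence potentials of members of $\C$ are admissible.
\item For any nonempty family $\F$, the class $\gen\F$ consists of the weak
limits of affine images of updates of finite products of members of $\F$.
\item A measure is convex if and only if all its evidence potentials are
convex.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The basis projections converge pointwise to the identity, so the images of
$\mu$ under them converge weakly to $\mu$.

(ii) Some linear functional has a nondegenerate law. An update by $e^{-t^2/2}$
gives this law a finite positive variance. The central limit theorem then gives
$\N(0,1)\in\C$. Now take products and affine images and use (i).

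(iii) Let $\mu,\pi\in\C$. Update $\pi(\mathrm dx)\otimes\mu(\mathrm du)$ by
$e^{-|Gu-A(x)|^2/2}$. The $x$-marginal of the result is
$e^{-U_{\mu,G}\circ A}\cdot\pi$.

(iv) An update of an affine image is an affine image of an update. Successive
updates combine into one, and a product of updates is an update of the product.
Hence the affine images of updates of finite products are closed under affine
images, products and updates. These three operations are weakly continuous, so
the weak closure is conjugate.

(v) The function $Z_{\mu,G}$ is proportional to the density of $Gu+\eta$, which
is log-concave if $\mu$ is convex. Conversely, if $U_{\mu,G/\tau}$ is convex for
every $\tau>0$, then $Gu+\tau\eta$ has a convex law. Letting $\tau\to0$ shows
that $Gu$ has one too.
\end{proof}

We shall use one more elementary fact twice:
\begin{equation}\label{bumps}
\text{the measures $g\cdot\mu$ with $0<g\in C_b(X)$ are weakly dense among the
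measures on $\operatorname{supp}\mu$.}
\end{equation}
Indeed, finitely supported measures are dense. To approximate
$\sum_iw_i\delta_{a_i}$, take $g=\epsilon+\sum_iw_ig_i/\int g_i\dd\mu$, where
$g_i$ is a continuous bump supported in the $\epsilon$-ball around $a_i$.

\begin{theorem}\label{thm:nonconvex}
A conjugate class that contains a non-convex measure contains all measures.
\end{theorem}

The first step of the proof amplifies a defect of convexity into a double well,
in the spirit of the mean-field gadget used for Ising models in \cite{GKK}. The
second extracts monomials from a ridge function, as in \cite{LLPS}. Unlike
there, only positive integer weights are available.

\begin{proof}
By Lemma~\ref{lem:basic} and \eqref{growth}, the restriction of some evidence
potential to a line is a smooth, admissible, non-convex function $U:\R\to\R$
with $0\le U(t)\le C(1+t^2)$. The class $\C$ also contains all Gaussian
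measures.

\emph{Step 1: $\C$ contains a compactly supported measure on $\R$ that is not a
point mass.}
Choose $\epsilon>0$ so that $U+\epsilon t^2$ is not convex, and a point $t_0$
where this function exceeds its convex envelope. Subtract an affine function
that supports the envelope at $t_0$, and call the result $f$. Then $f\ge0$,
$f(t_0)>0$, the function $f$ grows quadratically, and its convex envelope
vanishes at $t_0$.

There is a zero $b>t_0$ of $f$. Otherwise $f$ would be positive on some
half-line $[t_0-\delta,\infty)$ with $\delta>0$. We would then have
$f(t)\ge c(t-t_0+\delta)$ on $\R$ for some $c>0$, and the envelope would be
positive at $t_0$. In the same way there is a zero $a<t_0$.

For an integer $N\ge1$ and $s\in\R$, let $\pi_{N,s}$ have density proportional
to $e^{-N(f(t)-st)}$. This is a Gaussian measure reweighted by $e^{-NU}$, so it
belongs to $\C$. The mass $\pi_{N,s}((-\infty,t_0])$ decreases continuously from
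$1$ to $0$ as $s$ increases. Let $s_N$ make it equal to $1/2$.

If $s>0$, every minimizer $t$ of $f(t)-st$ satisfies $s(t-b)\ge f(t)\ge0$, so
$t\ge b$. By Laplace's principle $\pi_{N,s}((-\infty,t_0])\to0$, and hence
$s_N<s$ for large $N$. The same argument for $s<0$ shows that $s_N\to0$.
Laplace's principle and the quadratic growth of $f$ now show that $\pi_{N,s_N}$
concentrates on every neighbourhood of the compact set $\{f=0\}$. This set does
not contain $t_0$. A subsequential limit $\beta\in\C$ is therefore compactly
supported and has mass $1/2$ on each side of $t_0$.

\emph{Step 2: every continuous function on $\R^d$ is a locally uniform limit of
admissible functions.}
Let $H$ be the set of such limits, over all $d$. It is closed under sums, affine
substitutions and locally uniform limits. It contains each affine function $A$,
as the limit of $A+|x|^2/n$.

Let $k\ge2$, and suppose that $H$ contains all polynomials in one variable of
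degree less than $k$. For $s,t\in\R$, Taylor's theorem gives
\[
N\Big(U(t+sN^{-1/k}x)-\sum_{j<k}\frac{U^{(j)}(t)}{j!}(sN^{-1/k}x)^j\Big)
\longrightarrow\frac{U^{(k)}(t)\,s^k}{k!}\,x^k\qquad(N\to\infty)
\]
locally uniformly in $x$, so the limit lies in $H$. We claim that $H$ contains
every real multiple of $x^k$.

For $k=2$, the positive multiples are admissible and $U''$ is negative
somewhere. Next, $U$ is not a polynomial, since it would then have degree at
most two and, being nonnegative, would be convex. Thus $U^{(k)}\not\equiv0$,
which settles odd $k$. For even $k\ge4$, take a nonnegative
$\chi\in C_c^\infty(\R)$ equal to $1$ near $0$. Integration by parts gives
\[
\Big|\int U^{(k)}(t)\chi(t/R)\dd t\Big|
=R^{-k}\Big|\int U(t)\chi^{(k)}(t/R)\dd t\Big|=O(R^{3-k})\longrightarrow0
\qquad(R\to\infty).
\]
Hence $U^{(k)}$ takes both signs, and the claim follows.

By induction $H$ contains all polynomials in one variable. Powers of affine
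functions span the polynomials on $\R^d$, so Weierstrass' theorem finishes the
step.

\emph{Step 3: conclusion.}
After an affine change we may assume that $0,1\in\operatorname{supp}\beta$. Let
$\pi\in\C$ be the $d$-fold product of the law of $R(2(B_1+\dots+B_n)/n-1)$, where
the $B_i$ are independent with law $\beta$. The support of $\pi$ is compact and
contains a grid of mesh $2R/n$ in $[-R,R]^d$. By Step~2 and compactness,
$e^{-W}\cdot\pi\in\C$ for every continuous $W$. By \eqref{bumps}, $\C$ contains
every measure on the grid. Since $R$ and $n$ are arbitrary, it contains every
measure on $\R^d$. Apply Lemma~\ref{lem:basic}(i).
\end{proof}

\section{Convex measures}\label{sec:convex}

It remains to decide which families of convex measures generate all the others.
We first show that tameness is an obstruction. By Lemma~\ref{lem:basic}(iv), a
generated measure can involve any number of independent priors that have been
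integrated out. The estimate must therefore be independent of the dimension.

\begin{theorem}\label{thm:marginal}
Let $V:\R^d\times\R^n\to\R$ be $q$-tame, and suppose that
\[
W(x)=-\log\int_{\R^n}e^{-V(x,z)}\dd z
\]
is finite for every $x$. Then $W$ is $(4q+217)$-tame.
\end{theorem}

Transport proofs of Pr\'ekopa's theorem interpolate along a map such as Knothe's
\cite{Knothe}. We need to extrapolate instead, and the extrapolated map need not
be injective. A maximal inequality restores injectivity outside a small set.

\begin{proof}
The function $W$ is convex by Pr\'ekopa's theorem. Restricting $x$ to a line and
subtracting an affine function of $x$ from $V$, we may assume that $d=1$ and
$W(\pm1)=0$. Put $\epsilon=\Delta_1W(0)=-2W(0)$, and assume that
$\epsilon<1/(4q+217)$. We must show that $\Delta_2W(0)\le(4q+217)\epsilon$.

\emph{Step 1: the transport map.}
The functions $f=e^{-V(-1,\cdot)}$ and $g=e^{-V(1,\cdot)}$ are positive
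log-concave probability densities. Their marginals are finite, positive and
log-concave, hence continuous. Let $f_i(\cdot\mid z_{<i})$ and
$g_i(\cdot\mid z_{<i})$ be the conditional densities of the $i$th coordinate
given the earlier ones. Below, $\PP$ and $\E$ refer to $z\sim f$.

Let $T$ be the Knothe map. Its component $T_i$ depends only on $z_1,\dots,z_i$,
and $T_i(z_{<i},\cdot)$ is the increasing map that sends $f_i(\cdot\mid z_{<i})$
to $g_i(\cdot\mid T_{<i}(z))$. The map $T$ and the derivatives
$\lambda_i=\partial_iT_i>0$ are continuous, and $f=(g\circ T)\prod_i\lambda_i$.
For $t\in\R$ define
\[
T^t(z)=\frac{1-t}2\,z+\frac{1+t}2\,T(z),\qquad
r_i=\frac{\lambda_i-1}{\lambda_i+1},\qquad\text{so that}\qquad
\partial_iT^t_i=\frac{1+\lambda_i}{2}(1+tr_i).
\]
For fixed $z$ the function $v(t)=V(t,T^t(z))$ is $q$-tame. On the interval where
$|t|\max_i|r_i|<1$, set
\[
k(t)=v(t)-v(-1)-\sum_i\log\partial_iT^t_i(z).
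\]
Then $k$ is convex, $k(\pm1)=0$, and
\begin{equation}\label{defect}
D:=-2k(0)=\Delta_1k(0)=\Delta_1v(0)-\sum_i\log(1-r_i^2)
\ \ge\ \Delta_1v(0)+\sum_ir_i^2 .
\end{equation}

Suppose that $E=\bigcap_iE_i$, where the measurable set $E_i$ is a condition on
$z_1,\dots,z_i$, and that $T_i^t(z_{<i},\cdot)$ is injective on each section of
$E_i$. Apply the one-dimensional area formula in $z_n$, then in $z_{n-1}$, and
so on. This gives
\begin{equation}\label{cov}
e^{-W(t)}\ge\int_Ee^{-V(t,T^t(z))}\prod_i|\partial_iT_i^t(z)|\dd z .
\end{equation}
The integrand equals $e^{-k(t)}f(z)$ wherever $k(t)$ is defined. For $t=0$ we
can take $E=\R^n$, which gives $e^{\epsilon/2}\ge\E e^{D/2}$. By Jensen's
inequality,
\begin{equation}\label{ED}
\E D\le\epsilon .
\end{equation}

\emph{Step 2: extrapolation of $k$.}
Suppose that $D<1/q$. Then $\Delta_1v(0)<1/q$ and $r_i^2<1/8$ by
\eqref{defect}, so $k$ is defined on $[-2,2]$. Tameness of $v$ and the
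inequality $-\log(1-s)\le2s$ on $[0,1/2]$ give
\[
\Delta_2k(0)=\Delta_2v(0)-\sum_i\log(1-4r_i^2)
\le q\Delta_1v(0)+8\sum_ir_i^2\le qD .
\]
Convexity gives $k(0)\le0\le k(-2)$. Therefore
\begin{equation}\label{k2}
k(2)\le qD\qquad\text{whenever }D<1/q .
\end{equation}

\emph{Step 3: injectivity at $t=2$.}
Fix $i$ and $z_{<i}$. Write $\varrho=f_i(\cdot\mid z_{<i})$ and
$B=\{s:\lambda_i(z_{<i},s)\le1/2\}$. Call $s$ \emph{bad} if there is $s'\ne s$
such that $\varrho(s')\ge\varrho(s)$ and $B$ occupies at least one third of the
interval between $s$ and $s'$. Let $E_i$ be the event that $z_i$ is not bad. It
is Borel, because the two inequalities are closed conditions on $\{s\neq s'\}$
and so the complement of $E_i$ is $\sigma$-compact.

Take two distinct points that are not bad, and apply the definition at the one
where $\varrho$ is smaller. The set $B$ occupies less than one third of the
interval between them, so the difference quotient of $T_i$ exceeds
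$\frac23\cdot\frac12=\frac13$. Thus $T_i^2=(3T_i-z_i)/2$ is injective on each
section of $E_i$.

Now let $s$ be bad with $\varrho(s)>c>0$. By log-concavity, the interval in the
definition lies in $\{\varrho>c\}$. The uncentred Hardy--Littlewood maximal
function of the indicator of $B\cap\{\varrho>c\}$ is therefore at least $1/3$ at
$s$. On $\R$ this maximal operator has weak type $(1,1)$ with constant $2$, so
\[
|\{\text{bad}\}\cap\{\varrho>c\}|\le6\,|B\cap\{\varrho>c\}| .
\]
Integrating over $c>0$ and then over $z_{<i}$ gives
$\PP(E_i^c)\le6\,\PP(\lambda_i\le1/2)$. If $\lambda_i\le1/2$ then $r_i^2\ge1/9$.
By \eqref{defect} and \eqref{ED}, the set $E=\bigcap_iE_i$ satisfies
\begin{equation}\label{bad}
\PP(E^c)\le54\sum_i\E r_i^2\le54\epsilon .
\end{equation}

\emph{Step 4: conclusion.}
Combining \eqref{cov}--\eqref{bad}, we get
\[
e^{-W(2)}\ge\E\big[1_E\,1_{\{D<1/q\}}\,e^{-qD}\big]
\ge\E\big[1-qD-1_{E^c}\big]\ge1-(q+54)\epsilon .
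\]
Since $(q+54)\epsilon<1/2$, it follows that $W(2)\le2(q+54)\epsilon$. Reflection
in $x$ gives the same bound for $W(-2)$. Hence
$\Delta_2W(0)=W(2)+W(-2)+\epsilon\le(4q+217)\epsilon$.
\end{proof}

\begin{corollary}\label{cor:tame}
If every member of $\F$ is $q$-tame, then every member of $\gen\F$ is
$(4q+217)$-tame.
\end{corollary}

\begin{proof}
Let $\mu=\mu_1\otimes\dots\otimes\mu_n$ with $\mu_i\in\F$, and write
$Gu=\sum_iG_iu_i$. Split the noise into $n$ independent $\N(0,I/n)$ terms. This
shows that $Z_{\mu,G}$ is proportional to the convolution of the functions
$e^{-U_i}$, where $U_i(z)=U_{\mu_i,\sqrt nG_i}(\sqrt n\,z)$. Apply
Theorem~\ref{thm:marginal} to the $q$-tame function
\[
V(y,z_1,\dots,z_{n-1})=\sum_{i<n}U_i(z_i)+U_n\Big(y-\sum_{i<n}z_i\Big).
\]
We find that $\mu$ is $(4q+217)$-tame.

The remaining operations in Lemma~\ref{lem:basic}(iv) do not change the
constant. For updates,
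$U_{\mu^{G,y},G'}(y')=U_{\mu,(G,G')}(y,y')-U_{\mu,G}(y)$. The evidence
potentials of an affine image are translates of evidence potentials of the
original measure. Finally, weak convergence implies pointwise convergence of
evidence potentials.
\end{proof}

In one dimension there is no need to compute evidence potentials.

\begin{lemma}\label{lem:1d}
Let $\nu$ be a convex measure on $\R$ that is not a point mass. Let $e^{-V}$ be
its continuous density on the interior $I$ of its support, and put $V=\infty$
outside $I$. Then $\nu$ is tame if and only if $V$ is tame.
\end{lemma}

\begin{proof}
Suppose that $\nu$ is $q$-tame. The functions $U_\tau=-\log(\nu*\phi_\tau)$ are
$q$-tame and bounded below by $\inf V>-\infty$. As $\tau\to0$ they converge to
$V$ on $I$ and to $\infty$ outside $\bar I$. Let $\Delta_hV(x)<1/q$. The same
inequality holds for all $h'$ near $h$, so
$\limsup_\tau\Delta_{2h'}U_\tau(x)\le q\Delta_{h'}V(x)$. This forces
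$x\pm2h'\in\bar I$ for all such $h'$. Hence $x\pm2h\in I$, and \eqref{tame}
passes to the limit.

Suppose that $V$ is $q$-tame. Put $F(x,z)=V(z)+j(x-z)^2$ and
$V_j(x)=\inf_zF(x,z)$. The function $F$ is $q$-tame, and $V_j$ is finite and
convex. Assume that $\delta:=\Delta_hV_j(x)<1/q$, and take $\epsilon>0$ with
$\delta+2\epsilon<1/q$. Choose points $P\pm H\in\R^2$ with first coordinates
$x\pm h$ such that $F(P\pm H)\le V_j(x\pm h)+\epsilon$. Then
$\Delta_HF(P)\le\delta+2\epsilon$, and convexity gives
$2F(P)\le2V_j(x)+\delta+2\epsilon$. Therefore
\[
\Delta_{2h}V_j(x)\le\Delta_{2H}F(P)+2F(P)-2V_j(x)\le(q+1)(\delta+2\epsilon).
\]
Letting $\epsilon\to0$ shows that $V_j$ is $(q+1)$-tame.

For $G\ne0$, Theorem~\ref{thm:marginal} shows that
$y\mapsto-\log\int e^{-V_j(t)-|Gt-y|^2/2}\dd t$ is $(4q+221)$-tame. Since
$\inf V\le V_j\uparrow V$ almost everywhere, these functions converge pointwise
to $U_{\nu,G}$. For $G=0$ the evidence potential is quadratic.
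\end{proof}

\subsection{Construction of all convex priors}

We now show that tameness is the only obstruction. Its failure can be amplified
into a hard constraint, and hard constraints produce all convex measures.

\begin{theorem}\label{thm:wall}
A conjugate class of convex measures that is not uniformly tame contains all
convex measures.
\end{theorem}

\begin{proof}
Point masses are $8$-tame, so the class $\C$ contains all Gaussian measures by
Lemma~\ref{lem:basic}(ii).

For each $n\ge8$ there are an evidence potential $U$ of a member of $\C$ and
vectors $y,h$ such that $g(t)=\Delta_{th}U(y)$ satisfies $g(1)<1/n$ and
$g(2)>ng(1)$. The function $g$ is admissible, even and convex, with $g(0)=0$.
Multiply it by the integer $\lceil1/(\sqrt n\,g(1))\rceil$, or by
$\lceil\sqrt n/g(2)\rceil$ if $g(1)=0$. The result is an admissible function
$g_n$ with
\[
g_n(1)\le2/\sqrt n,\qquad g_n(2)\ge\sqrt n .
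\]
By Helly's selection theorem, a subsequence converges pointwise to an even
function $g_\infty:\R\to[0,\infty]$ that is nondecreasing on $[0,\infty)$. It
vanishes on $[-1,1]$ and is infinite outside $(-2,2)$. For each integer $M\ge1$
we have $e^{-Mg_n}\cdot\N(0,M)\in\C$. Let $n\to\infty$ and then $M\to\infty$. By
dominated convergence, $\C$ contains the uniform measure on the interval
$\{g_\infty=0\}$, and hence the uniform measure on $[0,1]$.

A polytope in $\R^d$ with nonempty interior can be written as
$\{x:0\le A_j(x)\le1,\ j\le J\}$ with nonconstant affine functions $A_j$. By
Lemma~\ref{lem:basic}(iii),
\[
\Big(\prod_{j\le J}(1_{[0,1]}*\phi_\tau)\circ A_j\Big)\cdot\N(0,MI)\in\C .
\]
Letting $\tau\to0$ and then $M\to\infty$ gives the uniform measure on the
polytope. By approximation, $\C$ contains the uniform measure on every bounded
convex set with nonempty interior.

Let $e^{-V}$ be a log-concave probability density on $\R^d$. We use a standard
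lifting; see \cite{AKM}. For a large integer $s$, the set
$\{(x,w)\in\R^d\times\R^s:|w|\le1-V(x)/s\}$ is bounded and convex with nonempty
interior. The $x$-marginal of its uniform measure has density proportional to
$(1-V/s)_+^s$. This function is dominated by $e^{-V}$ and converges to it, so
$e^{-V}\dd x\in\C$. Affine images and Lemma~\ref{lem:basic}(i) give all remaining
convex measures.
\end{proof}

We can now state the classification.

\begin{theorem}\label{thm:main}
Let $\F$ be a nonempty family of Borel probability measures on Banach spaces
with Schauder bases.
\begin{enumerate}[(I)]
\item If some member of $\F$ is not convex, then $\gen\F$ is the class of all
measures.
\item If all members are convex and $\F$ is not uniformly tame, then $\gen\F$ is
the class of all convex measures.
\item If $\F$ is uniformly tame, then so is $\gen\F$. It is then a class of
convex measures that does not contain the Laplace law.
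\end{enumerate}
In particular, every conjugate class other than the class of all measures
consists of convex measures. If it also contains the Laplace law, then it is the
class of all convex measures.
\end{theorem}

\begin{proof}
Part (I) is Theorem~\ref{thm:nonconvex}. Part (II) follows from
Theorem~\ref{thm:wall}, because the convex measures form a conjugate class. For
$V(t)=|t|$ we have $\Delta_1V(1)=0$ and $\Delta_2V(1)=2$, so the Laplace law is
not tame by Lemma~\ref{lem:1d}. Part (III) now follows from
Corollary~\ref{cor:tame} and Lemma~\ref{lem:basic}(v). For the last two
assertions take $\F$ to be the class itself.
\end{proof}

\section{Practical considerations and examples}\label{sec:examples}

In applications the prior is fixed, and one is not free to take products of it
with itself. A random series, however, already contains infinitely many
independent copies of its coefficient law. The late coefficients hardly affect
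$u$, so they can serve as auxiliary variables. We work with the construction of
\cite[Section~3.1]{HN}, without assuming convexity.

\begin{assumption}\label{ass:series}
The space $X$ is infinite-dimensional with a normalized Schauder basis
$\{e_k\}$. The prior $\mu_0$ is the law of an almost surely convergent series
\[
u=\sum_{k=1}^\infty\gamma_k\xi_ke_k ,
\]
where the numbers $\gamma_k$ are nonzero and the $\xi_k$ are i.i.d.\ with a law
$\nu$ that is not a point mass.
\end{assumption}

Each $\xi_k$ is then a continuous linear functional of $u$. Convergence of the
series implies that $\gamma_k\to0$ and that $\mu_0\in\gen\nu$. Let $\mathcal R$
be the weak closure of the set of posteriors $\mu_0^{G,y}$, over all $m$, $G$
and $y$. By a \emph{likelihood potential} we mean here a continuous function
$\Phi:X\to\R$ that is bounded below. An example is
$\Phi(u)=\frac12|\mathcal G(u)-y|^2$ for a continuous nonlinear forward map
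$\mathcal G$.

\begin{theorem}\label{thm:series}
Let Assumption~\ref{ass:series} hold.
\begin{enumerate}[(i)]
\item If $\nu$ is not convex, then $\mathcal R$ is the set of all measures on
$\operatorname{supp}\mu_0$. In particular it contains $e^{-\Phi}\cdot\mu_0$ for
every likelihood potential $\Phi$.
\item If $\nu$ is convex but not tame, then $\mathcal R$ is the weak closure of
the set of measures $e^{-\Phi}\cdot\mu_0$ with $\Phi$ a convex likelihood
potential. All members of $\mathcal R$ are convex.
\item If $\nu$ is tame, then $\mathcal R$ is uniformly tame, and there is a
convex Lipschitz likelihood potential $\Phi$ with
$e^{-\Phi}\cdot\mu_0\notin\mathcal R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\xi^d=(\xi_1,\dots,\xi_d)$. We first show that
\begin{equation}\label{simulate}
(\pi*\phi_\tau)(\xi^d)\cdot\mu_0\in\mathcal R
\qquad\text{for every $\pi\in\gen\nu$ on $\R^d$ and every $\tau>0$.}
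\end{equation}
If $\pi_n\to\pi$ weakly, then $\pi_n*\phi_\tau\to\pi*\phi_\tau$ pointwise and
boundedly. By Lemma~\ref{lem:basic}(iv), we may therefore assume that $\pi$ is
the image of $(\nu^{\otimes J})^{G,y}$ under an affine map $A$.

For $M\ge d$ put $\zeta=(\xi_{M+1},\dots,\xi_{M+J})$, and update $\mu_0$ with the
quadratic potential
\[
\frac12|G\zeta-y|^2+\frac1{2\tau^2}|\xi^d-A(\zeta)|^2 .
\]
Under this posterior the law of $(\xi^d,\zeta)$ does not depend on $M$, and
$\xi^d$ has law $(\pi*\phi_\tau)\cdot\nu^{\otimes d}$. The other coefficients are
independent of $(\xi^d,\zeta)$ and remain i.i.d.\ with law $\nu$. Replace $\zeta$
by an independent vector $\zeta'\sim\nu^{\otimes J}$. This produces an exact
sample from the measure in \eqref{simulate}, and it moves $u$ by at most
$\sum_{j\le J}|\gamma_{M+j}|\,|\zeta_j-\zeta_j'|$. That quantity tends to zero in
probability as $M\to\infty$, which proves \eqref{simulate}.

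Let $\Phi$ be a likelihood potential, assumed convex in case (ii). Let $\pi$ have
density on $\R^d$ proportional to
\[
\exp\Big(-\Phi\Big(\sum_{k\le d}\gamma_kx_ke_k\Big)-\epsilon|x|^2\Big).
\]
In cases (i) and (ii), Theorem~\ref{thm:main} gives $\pi\in\gen\nu$. Apply
\eqref{simulate} and let $\tau\to0$, $\epsilon\to0$ and $d\to\infty$, in that
order. Dominated convergence gives $e^{-\Phi}\cdot\mu_0\in\mathcal R$.

Part (i) now follows from \eqref{bumps}, since every member of $\mathcal R$ is
carried by the closed set $\operatorname{supp}\mu_0$. Part (ii) follows because
the potentials in \eqref{bayes} are convex and $\mathcal R\subset\gen\nu$.

In case (iii), $\mathcal R\subset\gen\nu$ is uniformly tame. Let $V$ and $I$ be
as in Lemma~\ref{lem:1d}, fix $t_0\in I$, and take $\Phi(u)=|\xi_1-t_0|$. Under
$e^{-\Phi}\cdot\mu_0$ the coefficient $\xi_1$ has density proportional to
$e^{-W}$, where $W(t)=V(t)+|t-t_0|$. The one-sided derivatives $a_\pm$ of $W$ at
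$t_0$ satisfy $a_+-a_-\ge2$. As $h\downarrow0$,
\[
\Delta_hW(t_0+h)=o(h),\qquad \Delta_{2h}W(t_0+h)=(a_+-a_-)h+o(h).
\]
So $W$ is not tame. By Lemma~\ref{lem:1d}, $e^{-\Phi}\cdot\mu_0\notin\gen\nu$.
\end{proof}

\subsection{Uniform well-posedness}

For a fixed $G$, the posterior \eqref{bayes} is Hellinger continuous in $y$
whatever the prior. For series priors, convexity is exactly what makes this
continuity uniform.

\begin{corollary}\label{cor:stability}
Under Assumption~\ref{ass:series} the following are equivalent.
\begin{enumerate}[(i)]
\item The law $\nu$ is convex.
\item For all $m$, $G$, $y$ and $y'$, we have
$d_H(\mu_0^{G,y},\mu_0^{G,y'})\le|y-y'|/\sqrt8$.
\item There is $\epsilon>0$ such that
$d_H(\mu_0^{G,y},\mu_0^{G,y'})\le1-\epsilon$ for all $m$, $G$, $y$ and $y'$ with
$|y-y'|\le\epsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\nu$ is convex then so is $\mu_0$, and $Z=Z_{\mu_0,G}$ is log-concave.
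Completing the square gives
\[
1-d_H(\mu_0^{G,y},\mu_0^{G,y'})^2
=e^{-|y-y'|^2/8}\,\frac{Z((y+y')/2)}{\sqrt{Z(y)Z(y')}}\ge1-\frac{|y-y'|^2}8 .
\]
Thus (i) implies (ii), which clearly implies (iii).

Suppose that $\nu$ is not convex, and fix $\epsilon>0$. Choose $a\ne b$ in
$\operatorname{supp}\mu_0$ and a linear functional $\ell$ with
$\ell(a)-\ell(b)=2$. By Theorem~\ref{thm:series}, there are posteriors
$\mu_0^{G_n,y_n}$ that converge weakly to $(\delta_a+\delta_b)/2$. Append to $G_n$
the measurement $K\ell$, with one of the two values
$K\ell((a+b)/2)\pm\epsilon/2$. The two data vectors are at distance $\epsilon$.
The two posteriors converge weakly to the measures on $\{a,b\}$ with odds
$e^{\pm K\epsilon}$. For large $K$ the Hellinger distance between these limits
exceeds $1-\epsilon$. Since $d_H$ is lower semicontinuous under weak convergence,
(iii) fails.
\end{proof}

\subsection{Example \ref{ex:laplace}: $\ell^1$-regularization and other convex
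laws}

The claim in Example~\ref{ex:laplace} follows from Theorem~\ref{thm:main} and
Lemma~\ref{lem:basic}(iv). Consequently, a property of all lasso posteriors holds
for all log-concave measures if it is preserved by affine images and by weak
limits of log-concave measures. One such property is the Poincar\'e inequality
$\operatorname{Var}_\mu f\le C\int\langle\Sigma_\mu\nabla f,\nabla f\rangle\dd\mu$
for $f\in C_b^1$, where $\Sigma_\mu$ is the covariance matrix and $C$ is a given
constant independent of the dimension. Here we use the standard fact that weak
convergence of log-concave measures on $\R^d$ implies convergence of moments.

Lemma~\ref{lem:1d} also classifies the other laws tabulated in \cite{HN}.
Gaussian laws are tame. The exponential and uniform laws are not, since we can
have $\Delta_hV(x)=0$ while $x-2h$ lies outside the support. Nor is the logistic
law. Its potential is $V(t)=|t|+2\log(1+e^{-|t|})$, so $\Delta_{2s}V(3s)\to0$ and
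$\Delta_{4s}V(3s)\to\infty$ as $s\to\infty$. Each of these three laws generates
all convex measures.

In contrast, the Gamma law with shape $k>1$ is tame. Here
$\Delta_hV(x)=-(k-1)\log(1-h^2/x^2)$ for $|h|<x$. If this is less than $(k-1)/8$,
then $h^2/x^2<1/8$ and $\Delta_{2h}V(x)\le8\Delta_hV(x)$. By
Corollary~\ref{cor:tame}, the difference of two independent $\mathrm{Gamma}(2,1)$
variables, which is used in the porous medium example of \cite{HN}, is tame as
well. Tails of exactly exponential order therefore occur in both cases (II) and
(III).

\subsection{Example \ref{ex:besov}: Besov priors}

Let $V(t)=|t|^p$ with $1<p<\infty$. On the set $|x|+|h|=1$, the ratio
$\Delta_hV(x)/h^2$ extends to a positive continuous function. By homogeneity,
$\Delta_hV(x)\asymp h^2(|x|+|h|)^{p-2}$, where $\asymp$ hides constants that
depend only on $p$. Hence $\nu_p$ is tame.

For $p\le2$ we can identify a finer invariant. The next theorem applies to every
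posterior \eqref{bayes} of a series prior with coefficient law $\nu_p$. The law
$\nu_p$ itself shows that the exponent is optimal.

\begin{theorem}\label{thm:tails}
Let $1<p\le2$. There are $c,C>0$, depending only on $p$, with the following
property. If $\mu\in\gen{\nu_p}$, and a linear functional $\ell$ has mean
$\bar\ell$ and standard deviation $\sigma>0$ under $\mu$, then
\[
\mu(|\ell-\bar\ell|>t\sigma)\le Ce^{-ct^p}\qquad(t\ge0).
\]
Consequently the classes $\gen{\nu_p}$, $1\le p\le2$, are pairwise distinct.
\end{theorem}

\begin{proof}
The bound passes to nondegenerate weak limits of log-concave laws, because means
and variances converge. By Lemma~\ref{lem:basic}(iv), and by letting
$\epsilon\to0$, it suffices to treat a nonzero linear functional under a density
on $\R^n$ proportional to $e^{-F}$, where
\[
F(\xi)=\sum_iv(\xi_i)+Q(\xi),\qquad v(t)=(t^2+\epsilon^2)^{p/2},
\]
and $Q$ is quadratic with a positive definite Hessian.

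For a smooth convex function $F$ put
$S_F(a,b)=\langle\nabla F(a)-\nabla F(b),a-b\rangle\ge0$. We shall propagate the
following inequality, required for all points $a,b,w$:
\begin{equation}\label{triangle}
S_F(a,w)\le S_2+K\big(S_1+S_1^{1-1/p}S_2^{1/p}\big),
\qquad S_1=S_F(a,b),\quad S_2=S_F(b,w).
\end{equation}
Here $K\ge3$ will depend only on $p$. The inequality is invariant under affine
changes of variables. By H\"older's inequality, it is preserved when the three
quantities $S_F(a,w)$, $S_1$, $S_2$ are summed or averaged.

\emph{Step 1: $F$ satisfies \eqref{triangle}.}
For $Q$ this follows from $S_Q(a,w)\le S_1+S_2+2\sqrt{S_1S_2}$ and
$\sqrt{S_1S_2}\le S_1+S_1^{1-1/p}S_2^{1/p}$.

For $v$ we have $v''(t)\asymp(|t|+\epsilon)^{p-2}$. Integration gives
\[
|v'(a)-v'(b)|\asymp\omega(|a-b|),\qquad \omega(s)=s(|b|+\epsilon+s)^{p-2}.
\]
To see this, note that the integrand is comparable to $(|b|+\epsilon)^{p-2}$ when
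$s=|a-b|\le(|b|+\epsilon)/2$, and that both sides are comparable to $s^{p-1}$
otherwise. Put $t=|b-w|$. Then $S_1\asymp s\omega(s)$, $S_2\asymp t\omega(t)$, and
\[
S_v(a,w)\le S_1+S_2+C_p\big(t\omega(s)+s\omega(t)\big).
\]
If $t\le s$, the bracket is at most $2s\omega(s)$. If $t>s>0$, we use that
$\omega(s)/s$ is nonincreasing and that $\omega(s)/s^{p-1}$ is nondecreasing.
These give
\[
s\omega(t)\le t\omega(s)\le(s\omega(s))^{1-1/p}(t\omega(t))^{1/p}.
\]
The case $s=0$ is trivial. So $v$ satisfies \eqref{triangle}, and by summation so
does $F$.

\emph{Step 2: the marginal satisfies \eqref{triangle}.}
Choose linear coordinates $(x,z)\in\R\times\R^{n-1}$ with $x=\ell(\xi)$, and let
$W(x)=-\log\int e^{-F(x,z)}\dd z$. If $n=1$ there is nothing to prove. Otherwise
we use a synchronous coupling, as Funaki and Spohn \cite{FS} did for gradient
interface models. For $x\in\{a,b,w\}$ solve
\[
\mathrm dZ_t^x=-\nabla_zF(x,Z_t^x)\dd t+\sqrt2\dd B_t
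\]
with a common Brownian motion $B$. Start each process, independently of $B$, from
its invariant law $e^{W(x)-F(x,z)}\dd z$. The function $F$ is strongly convex with
a bounded Hessian, so the solutions exist and have bounded second moments. With
$P_t^x=(x,Z_t^x)$ we have $\E\,\partial_xF(P_t^x)=W'(x)$ and
\[
S_F(P_t^a,P_t^b)=(a-b)\big(\partial_xF(P_t^a)-\partial_xF(P_t^b)\big)
-\frac12\frac{\mathrm d}{\mathrm dt}|Z_t^a-Z_t^b|^2 .
\]
Therefore $T^{-1}\int_0^T\E S_F(P_t^a,P_t^b)\dd t\to S_W(a,b)$ as $T\to\infty$,
and likewise for the other two pairs. Averaging \eqref{triangle} at the points
$P_t^a,P_t^b,P_t^w$ proves it for $W$, with the same $K$.

\emph{Step 3: the tails.}
Normalize so that $e^{-W}$ is a probability density with mean $0$ and variance
$1$. Such a log-concave density satisfies $e^{-W(0)}\ge c_0$ and
$e^{-W(x)}\le C_0e^{-c_0|x|}$, with absolute constants \cite[Section~5]{LV}. Hence
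$W(\pm r)\ge W(0)+1$ for an absolute constant $r>0$. Convexity gives
$W'(r)\ge1/r$ and $W'(-r)\le-1/r$.

Take $(a,b,w)=(-r,r,r+t)$ with $t>0$. Then $S_1\ge4$ and
$S_W(a,w)\ge S_2+tS_1/(2r)$. So \eqref{triangle} yields
\[
\frac t{2r}\le K\big(1+(S_2/S_1)^{1/p}\big).
\]
For $t\ge4rK$ we obtain $tW'(r+t)\ge S_2\ge(t/(4rK))^p$. Integrating and using
$W\ge-\log C_0$ gives $W(x)\ge cx^p-C$ for $x\ge0$. Reflection gives the same bound
on the left, and the tail estimate follows.

Finally, if $1\le p<p'\le2$, then $\nu_p$ violates the estimate with exponent
$p'$. Thus $\nu_p\notin\gen{\nu_{p'}}$.
\end{proof}

\subsection{Example \ref{ex:hier}: a hierarchical prior}

For $s\ne0$ we have $\E e^{s\zeta\xi}=\E e^{s^2\zeta^2/2}=\infty$. Convex laws have
finite exponential moments near $s=0$, so the law of $\zeta\xi$ is not convex. Each
individual deconvolution problem with this prior is well-posed \cite{HN}.
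Nevertheless, by Theorem~\ref{thm:series}, its posteriors under general linear
measurements approximate every measure on its support, which is the whole $L^2$
space. By Corollary~\ref{cor:stability}, no modulus of continuity in the data is
valid for all of these measurements. The same two results apply to series with
i.i.d.\ Cauchy, Student, horseshoe or spike-and-slab coefficients.

\section{Closing remarks}

We have located the convex measures within the family of conjugate classes. Apart
from the point masses, the Gaussian measures form the smallest class. Above them
lie the other uniformly tame classes, of which Theorem~\ref{thm:tails} exhibits a
continuum. Above all of those lies the class of convex measures, and the only
larger class contains everything. The framework of \cite{HN} is therefore forced
once one asks for a proper conjugate class that includes the Laplace prior.
Closure under Bayes' rule is essential to this conclusion: the infinitely
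divisible measures of \cite{Hosseini} have the other three closure properties.

The results have three limitations. We have not classified the tame classes among
themselves. The approximations in Theorem~\ref{thm:series} are in the weak
topology and come with no bound on the number of measurements. They also use
specially designed operators, and data that may be very unlikely under the prior.
They therefore describe what can be guaranteed for all linear problems, and do not
determine the behaviour of a particular forward map or of data drawn from the
model.

\end{document}
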